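\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qu}{Q_{\mathrm{unif}}}

\title{How Many Tries Does Persuasion Take?\\ Tight Query Complexity Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated persuader can test many messages before sending one. Choosing which facts to disclose is NP-Complete when the audience's model of the world is given, but this leaves open how much testing is required when the model is hidden. This paper studies a sender who holds $N$ true facts and can measure the belief that any subset of them induces in a Bayesian receiver with at most $n$ states. With exact measurements, finding the best message takes $(N/\log_2 n)^{(2+o(1))\log_2 n}$ tests, as $n\to\infty$ with $\log n=o(N)$. Small measurement errors change the answer abruptly. Suppose that the prior is uniform, that $n$ is polynomial in $N$ and at least $N^2$, and that measurements carry adversarial errors of at most $\lambda/(2n^2)$, for a constant $\lambda>0$. Then quasi-polynomially many tests bring the sender within $1-1/\lceil\lambda\rceil$ of the highest attainable belief, while any smaller constant requires exponentially many. The bounds count tests rather than computation, and they rely on no unproved conjecture.
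\end{abstract}

\section{Introduction}

Generative models have made it cheap to produce tailored persuasive messages \citep{matz2024}. When the audience is itself a machine, or can be simulated by one, it is also cheap to try those messages out. A persuader may then hope to do without any understanding of the audience and simply experiment until something works. To judge this prospect, we need to know how many experiments it takes.

\citet{wojtowicz2024} provides a natural setting for the question. In his model of \emph{informational persuasion}, a sender chooses which facts to report in order to raise a receiver's belief in a claim. He shows that the associated decision problem is NP-Complete, and concludes that its cost can grow exponentially with the number of facts. \citet{grastien2025} found an error in the first version of the proof and gave a reduction with an explicitly listed state space. The corrected version of the original uses a state space of exponential size. Both results give the sender a complete description of the receiver, and neither yields a superpolynomial cost without a complexity-theoretic conjecture.

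Three questions follow: (1) is a persuasive message provably hard to find for a sender who can only check candidates; (2) is the cost exponential; and (3) how does it depend on the accuracy of the checks? This paper shows that, with exact checks and polynomially many states, the worst-case number of checks is quasi-polynomial, and it identifies the leading constant in the exponent. An exponential lower bound holds only when there are exponentially many states. With uniform priors, however, adversarial errors of order $1/n^2$ already force exponential cost when $n\ge N^2$. For polynomially many states in this range, we determine exactly how much belief the sender must give up to avoid that cost.

Algorithmic work on persuasion has mostly concerned a party who can commit to a policy, either the sender \citep{kamenica2011,dughmi2016} or the receiver \citep[see][]{hoefer2020}. Closest in motivation are \citet{harris2023}, whose sender queries a simulator of the receiver before committing to a messaging policy. Closest in technique is the interpolation of sparse polynomials on the Boolean cube \citep{clausen1991,roth1991}. Its basic tool, Lemma~\ref{lem:sparse} below, is essentially the bound of \citet{frankl1983} on null designs; see also \citet{kahn1996}. That tool suggests a lower bound with exponent $\log_2 n$ and an upper bound with exponent $2\log_2 n$, and our construction closes the gap. By contrast, a sender who could measure the numerator and denominator of Bayes' rule separately would need only $O(nN)$ queries, by the algorithm of \citet{chakrabarty2012} for coverage functions. Finally, the idea of hiding an optimum beneath small oracle errors is familiar from submodular optimization \citep{horel2016,hassidim2017}. The contribution here is the exact relation between the error and the loss.

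\section{Black-Box Persuasion}

We keep the receiver of \citet{wojtowicz2024}, who conditions on what she is told and infers nothing from omissions. Like \citet{grastien2025}, we require that the facts can all be true together. Logarithms are to base two, and $[N]=\{1,\dots,N\}$.

\begin{definition}[\textbf{Receiver}]
An \emph{$n$-state receiver} consists of a set $\Omega$ of at most $n$ states, a prior $\pi$ with full support, a focal event $E\subseteq\Omega$, and facts $F_1,\dots,F_N\subseteq\Omega$ with nonempty common intersection. Her belief after a \emph{report} $R\subseteq[N]$ is
\[
f(R)=\pi\Big(E \,\Big|\, \bigcap_{i\in R}F_i\Big).
\]
She is \emph{uniform} if $\pi$ is the uniform distribution on $\Omega$.
\end{definition}

A uniform receiver can be pictured as consulting a file of past cases. She retrieves those that match the report and notes how often the claim held.

\begin{definition}[\textbf{Black-Box Persuasion}]
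The sender knows $N$, $n$, and a tolerance $\eps\ge0$, but not the receiver. A \emph{query} $R$ returns $\tilde f(R)$, where $\tilde f$ is an arbitrary function with $|\tilde f-f|\le\eps$. After querying, he names a report $\hat R$. His \emph{regret} is $\max_R f(R)-f(\hat R)$.

Let $Q(\rho,\eps)$ be the least number of queries with which a randomized, adaptive sender achieves regret at most $\rho$ with probability at least $2/3$, for every $n$-state receiver and every such $\tilde f$. Define $\Qu(\rho,\eps)$ in the same way for uniform receivers.
\end{definition}

The sender's computation is unrestricted. Our lower bounds therefore survive even if $P=NP$, and our upper bounds do not conflict with NP-Hardness.

Theorem~\ref{thm:short} shows that a receiver's responses to reports of about $2\log n$ facts determine her response to every report. Theorem~\ref{thm:exact} shows that trying all of these short reports is essentially optimal. This remains so when one report would leave the receiver almost certain of the claim and every other would leave her almost certain of its negation.

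Theorem~\ref{thm:steps} concerns uniform receivers and inexact feedback. For $N^2\le n\le N^{O(1)}$, the smallest constant regret attainable without exponentially many queries is a step function of the tolerance:
\[
\begin{array}{c|ccccc}
2n^2\eps & (0,1] & (1,2] & (2,3] & (3,4] & \cdots\\ \hline
\text{regret} & 0 & 1/2 & 2/3 & 3/4 & \cdots
\end{array}
\]
The steps arise because two uniform receivers can be compared by cross-multiplying their beliefs, which gives an integer. A bound on this integer carries over from short reports to long ones. A bound on the difference in beliefs does not, since conditioning shrinks the denominators.

\section{Formal Results}

For $K\subseteq[N]$, let $\chi_K(R)$ equal $1$ if $R\cap K=\varnothing$ and $0$ otherwise. Thus $\chi_\varnothing=1$ and $\chi_K\chi_L=\chi_{K\cup L}$. We call a multiple of some $\chi_K$ a \emph{term}. Write $\binom{N}{\le d}$ for the number of reports with at most $d$ facts.

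Given a receiver, let $K_\omega=\{i:\omega\notin F_i\}$. The state $\omega$ is consistent with $R$ exactly when $\chi_{K_\omega}(R)=1$. Hence
\[
f=\frac{a}{a+b},\qquad
a=\sum_{\omega\in E}\pi(\omega)\chi_{K_\omega},\qquad
b=\sum_{\omega\notin E}\pi(\omega)\chi_{K_\omega}.
\]
Some state has $K_\omega=\varnothing$, so $a+b$ is always positive. For a uniform receiver we replace each $\pi(\omega)$ by $1$, so that $a$ and $b$ count states.

Conversely, let $a$ and $b$ be sums of terms with positive coefficients, at least one term being constant. They define a receiver with one state per term: a term $c\chi_K$ becomes a state of weight proportional to $c$ that lies in $F_i$ exactly when $i\notin K$. If the coefficients are integers, splitting states gives a uniform receiver with $a(\varnothing)+b(\varnothing)$ states and the same beliefs.

Two receivers $(a,b)$ and $(a',b')$ satisfy
\begin{equation}\label{eq:cross}
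f-f'=\frac{D}{(a+b)(a'+b')},\qquad D=ab'-a'b .
\end{equation}
We use two standard lemmas, the first for upper bounds and the second for lower bounds.

\begin{lemma}\label{lem:sparse}
Let $P=\sum_{j=1}^t c_j\chi_{K_j}$, and let $B$ be an inclusion-minimal report with $P(B)\ne0$. Then, for every $C\subseteq B$,
\[
\sum_{j:\,K_j\cap B=C}c_j=(-1)^{|C|}P(B).
\]
In particular, a sum of at most $t$ terms that vanishes on all reports of size at most $\log t$ vanishes everywhere.
\end{lemma}

\begin{proof}
On subsets of $B$ we have $\chi_K=\chi_{K\cap B}$ and, by minimality,
\[
P=P(B)\prod_{i\in B}(1-\chi_{\{i\}})=P(B)\sum_{C\subseteq B}(-1)^{|C|}\chi_C .
\]
The functions $\chi_C$ are the multilinear monomials in the Boolean variables $\chi_{\{i\}}$, $i\in B$, so they are linearly independent. Comparing coefficients gives the identity. Each of the $2^{|B|}$ sums is nonempty, so $|B|\le\log t$.
\end{proof}

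\begin{lemma}\label{lem:hide}
Let $B$ be a random report. Suppose each value of $B$ comes with a receiver for whom only $B$ has regret at most $\rho$, and with an admissible answer function $\tilde f_B$. Suppose there is a function $f_*$, not depending on $B$, such that every report $R$ satisfies
\[
\Pr\big[\tilde f_B(R)\ne f_*(R)\ \text{ or }\ R=B\big]\le p .
\]
Then achieving regret at most $\rho$ with probability $2/3$ on these receivers takes at least $2/(3p)-1$ queries.
\end{lemma}

\begin{proof}
Fix the random choices of a sender who makes at most $q$ queries, and run him on the answers $f_*$. His queries and output form a list of at most $q+1$ reports that does not depend on $B$. With probability at least $1-(q+1)p$, the displayed event fails for every report on the list. In that case he behaves identically on $\tilde f_B$ and does not output $B$. Averaging over his random choices gives $(q+1)p\ge2/3$.
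\end{proof}

The first two constructions share a building block. For a list of sets $G_1,\dots,G_k\subseteq[N]$, expand
\[
\prod_{l=1}^k(1-\chi_{G_l})=U-V,
\]
where $U$ collects the products of an even number of the $\chi_{G_l}$, including the constant $1$, and $V$ collects the others. Call $(U,V)$ the \emph{parity pair} of the list. For $k\ge1$, each of $U$ and $V$ has $2^{k-1}$ terms with coefficient $1$. For the empty list, $(U,V)=(1,0)$. In all cases,
\begin{equation}\label{eq:parity}
(U(R),V(R))=(1,0)\ \text{ if $R$ meets every $G_l$},\qquad
U(R)=V(R)\ge1\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{thm:short}
Let $n\ge3$ and $d=\lceil2\log n\rceil-2$. Two $n$-state receivers who agree on all reports of size at most $d$ agree on every report. If $n$ is a power of two, none of these reports can be omitted: for each $B$ with $|B|\le d$, there are two uniform $n$-state receivers who disagree only at $B$.
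\end{theorem}

\begin{proof}
We show that the short reports are sufficient and then that each is necessary.

\medskip\noindent\textbf{Sufficiency:} Let $B$ be a minimal report at which the receivers disagree, and let $k=|B|$. We must show $k\le d$. Since $d\ge2$, assume $k\ge2$. Exchanging the receivers if needed, assume $D(B)>0$ in \eqref{eq:cross}.

Let the first receiver have $x$ states in her focal event $E$ and $y$ outside it, and define $x',y'$ likewise for the second. Expanding $D$ gives $xy'$ positive terms and $yx'$ negative terms. By Lemma~\ref{lem:sparse}, every even-sized subset of $B$ is accounted for by a positive term and every odd-sized subset by a negative term. Therefore $xy'\ge2^{k-1}$ and $yx'\ge2^{k-1}$, and
\[
4^{k-1}\le(xy)(x'y')\le(n^2/4)^2 .
\]
This gives $2^{k+1}\le n^2$.

Suppose equality holds. Then $x=y=x'=y'=n/2\ge2$ and $yx'=2^{k-1}$. Let $\mathcal A$ list the sets $K_\omega\cap B$ for $\omega\notin E$, and let $\mathcal A'$ list the sets $K_{\omega'}\cap B$ for $\omega'\in E'$. Taking unions must be a bijection from $\mathcal A\times\mathcal A'$ onto the odd-sized subsets of $B$. The lists cannot both contain $\varnothing$, so by symmetry say that $\mathcal A$ does not. Then $\mathcal A$ contains every singleton of $B$. The entries of $\mathcal A'$ are distinct, so one of them, $C$, is nonempty. If $C$ contains distinct elements $i,j$, then $\{i\}\cup C=\{j\}\cup C$, contradicting injectivity. If $C=\{i\}$, its union with another singleton has even size, again a contradiction.

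Hence $k+1<2\log n$, which means $k\le d$.

\medskip\noindent\textbf{Necessity:} Let $n=2^m$ with $m\ge2$, so that $d=2m-2$. Split $B$ into parts $B_1,B_2$ of size at most $m-1$. Let $(U,V)$ and $(X,Y)$ be the parity pairs of the singletons of $B_1$ and of $B_2$, respectively. Let $h=\chi_{[N]\setminus B}$, which is the indicator of $R\subseteq B$. For $Z\in\{X,Y\}$, consider the uniform receiver
\[
a=1+h\,(U-1+Z),\qquad b=h\,(V+Z).
\]
She has at most $2^{m-1}+2\cdot2^{m-2}=n$ states.

If $R\not\subseteq B$, both beliefs are $1$. If $R\subsetneq B$, then \eqref{eq:parity} gives either $U=V$, in which case both beliefs are $1/2$, or $X=Y$, in which case they again coincide. At $B$ the beliefs are $2/3$ and $1$.
\end{proof}

The pairs just constructed do not defeat an adaptive sender, because their shared responses reveal $B$. The next proof builds a large family of receivers who all imitate a single baseline.

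\begin{theorem}\label{thm:exact}
Fix $\rho\in[0,1)$. For every integer $k$ with $1\le k\le N/2$ and $2^{k+2}\le n$,
\[
\frac23\left\lfloor\frac{N}{2k}\right\rfloor^{2k}-1\ \le\ Q(\rho,0)\ \le\ \binom{N}{\le\lceil2\log n\rceil-2}.
\]
The same bounds hold for $\Qu(\rho,0)$ when $C_\rho2^k\le n$, for a constant $C_\rho$ depending only on $\rho$. Consequently, if $n\to\infty$ and $\log n=o(N)$, both quantities equal
\[
\left(\frac{N}{\log n}\right)^{(2+o(1))\log n}.
\]
They are $2^{\Omega(N)}$ if and only if $\log n=\Omega(N)$.
\end{theorem}

\begin{proof}
We prove the two bounds and then compare them.

\medskip\noindent\textbf{Upper bound:} The sender queries all reports of size at most $\lceil2\log n\rceil-2$, chooses any $n$-state receiver consistent with the answers, and outputs her best report. By Theorem~\ref{thm:short}, his regret is zero.

\medskip\noindent\textbf{Lower bound:} Let $M=\lceil3/(1-\rho)\rceil$. Take disjoint groups $G_1,\dots,G_{2k}\subseteq[N]$, each of size $g=\lfloor N/(2k)\rfloor$. Let $(U,V)$ be the parity pair of the first $k$ groups and $(X,Y)$ that of the last $k$. Define
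\begin{align*}
a_0&=U+MX, & b_0&=M(V+MX),\\
a_1&=U+MY, & b_1&=M(V+MY),
\end{align*}
and let $f_*=a_0/(a_0+b_0)$. Where $U=V$, we have $a_0/b_0=1/M$. Elsewhere $(U,V)=(1,0)$, and $X\ge1$ gives $a_0/b_0=(1+MX)/(M^2X)\le2/M$. Thus $f_*\le2/M$ everywhere.

Form $B$ by choosing one fact from each group, uniformly and independently. With $h=\chi_{[N]\setminus B}$, consider the receiver
\[
a=a_0+M^3ha_1,\qquad b=b_0+M^3hb_1 .
\]
There are $8\cdot2^{k-1}=2^{k+2}$ terms, so she needs at most that many states. Her uniform version has $(1+M^3)(1+M)^22^{k-1}\le4M^52^k$ states, so we may take $C_\rho=4M^5$.

We claim that $f(R)=f_*(R)$ for every $R\ne B$. If $R\not\subseteq B$, then $h(R)=0$ and the claim is immediate. If $R\subsetneq B$, then $R$ misses some group. If it misses one of the first $k$, then $U=V$, so $b_0=Ma_0$ and $b_1=Ma_1$. If it misses one of the last $k$, then $X=Y$, so $(a_1,b_1)=(a_0,b_0)$. In either case $(a,b)$ is proportional to $(a_0,b_0)$ at $R$, proving the claim.

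At $B$ we have $U=X=1$ and $V=Y=0$. Hence $a(B)=1+M+M^3$ and $b(B)=M^2$, so $f(B)>1-1/M$. Every other report has regret greater than $1-3/M\ge\rho$. Lemma~\ref{lem:hide} now applies with $p=g^{-2k}$.

\medskip\noindent\textbf{Comparison:} Suppose $n\to\infty$ and $\log n=o(N)$. Take $k=\log n-O(1)$ and use $\binom{N}{\le d}\le(eN/d)^d$. The logarithm of each bound is then, to the accuracy needed,
\[
\big(2\log n+O(1)\big)\big(\log(N/\log n)+O(1)\big).
\]
This gives the asymptotic formula. Along any sequence with $\log n=o(N)$, the upper bound is $2^{o(N)}$. If $\log n=\Omega(N)$, we can choose $k=\Omega(N)$ with $k\le N/4$, and the lower bound is $2^{\Omega(N)}$.
\end{proof}

\begin{theorem}\label{thm:steps}
Fix $\lambda>0$. Let $s=\lceil\lambda\rceil-1$ and $\eps=\lambda/(2n^2)$.
\begin{enumerate}
\item[(i)] If $n>\lceil\lambda\rceil$, then
\[
\Qu\Big(\frac{s}{s+1},\eps\Big)\le\binom{N}{\le(4s+2)\log n}+1 .
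\]
The sender attaining this bound is deterministic and chooses all queries in advance.
\item[(ii)] For every fixed $\rho$ with $0\le\rho<s/(s+1)$, there is a $c>0$ such that, for all sufficiently large $N$ and $n$,
\[
\Qu(\rho,\eps)\ge2^{\,c\min\{N,\sqrt n\}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts turn on the size of the integer $D$ in \eqref{eq:cross}.

\medskip\noindent\textbf{Upper bound:} The sender queries every report of size at most $(4s+2)\log n$, together with the full report $[N]$. Call a uniform $n$-state receiver \emph{consistent} if her beliefs are within $\eps$ of all the answers. The true receiver $(a,b)$ is consistent. Let $(a',b')$ be any consistent receiver. We claim that
\begin{equation}\label{eq:bounded}
|D(R)|\le s\qquad\text{for every }R\subseteq[N].
\end{equation}

First consider a queried report. There $|f-f'|\le\lambda/n^2$, so
\[
|D|\le\lambda\,\frac{(a+b)(a'+b')}{n^2}\le\lambda\le s+1 .
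\]
If $|D|=s+1$, then $a+b=a'+b'=n$, and so $D=n(a-a')$ is a multiple of $n$. This is impossible because $0<s+1<n$. Since $D$ is an integer, \eqref{eq:bounded} holds at every queried report.

Next consider
\[
P=\prod_{j=-s}^{s}(D-j).
\]
Each factor is a linear combination of the functions $\chi_{K_\omega\cup K_{\omega'}}$, where $\omega$ and $\omega'$ range over the states of the two receivers. There are at most $n^2$ such functions, and they include the constant $1$. Thus $P$ is a sum of at most $n^{4s+2}$ terms. It vanishes on all queried reports, so by Lemma~\ref{lem:sparse} it vanishes everywhere. This proves \eqref{eq:bounded}.

It remains to choose the output. Suppose some consistent receiver has $f'([N])=1$. Then $f([N])\ge1-\lambda/n^2>1-1/n$. As $f([N])$ is a fraction with denominator at most $n$, it equals $1$, and the sender outputs $[N]$ with no regret.

Otherwise, every consistent receiver has a state outside her focal event that lies in all the facts. Thus $b'\ge1$ everywhere for each of them, and in particular $b\ge1$. The sender chooses a consistent receiver and a report $\hat R$ that jointly maximize $f'(\hat R)$. Because the true receiver is a candidate, his regret is at most $f'(\hat R)-f(\hat R)$. Evaluate all functions at $\hat R$ and put $\Delta=a'b-ab'$. We have $0\le\Delta\le s$ by \eqref{eq:bounded}, and
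\[
(a+b)(a'+b')\ge a'b+bb'\ge\Delta+1 .
\]
By \eqref{eq:cross}, the regret is at most $\Delta/(\Delta+1)\le s/(s+1)$.

\medskip\noindent\textbf{Lower bound:} Here $1\le s<\lambda$. Fix $\theta\in(0,1)$ with $\theta^4>s/\lambda$, and put $\kappa=\theta^2\sqrt{\lambda/s}>1$. Fix a positive integer $M_0$ with $1/M_0<s/(s+1)-\rho$ and $1+1/M_0<\kappa$. Set
\[
r=\Big\lfloor\min\big\{N/2,\ \sqrt{n/M_0}-s-1\big\}\Big\rfloor,\qquad
M=\Big\lfloor\frac{n}{(r+s+1)^2}\Big\rfloor\ge M_0 .
\]
For sufficiently large $N$ and $n$,
\begin{equation}\label{eq:fill}
\frac{n}{Mr^2}\le\Big(1+\frac1M\Big)\Big(1+\frac{s+1}{r}\Big)^2\le\kappa .
\end{equation}

Take disjoint pairs $G_1,\dots,G_r\subseteq[N]$, and let $\tau=\sum_l\chi_{G_l}$ count the pairs that a report misses. Form $B$ by choosing one fact from each pair, uniformly and independently, and let $h=\chi_{[N]\setminus B}$. Define a baseline $(a_0,b_0)$ and a receiver $(a,b)$ by
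\begin{align*}
a_0&=\tau, & b_0&=1+M\tau a_0,\\
a&=\tau+sh, & b&=1+M\tau a .
\end{align*}
These expand into terms with positive integer coefficients. The receiver can therefore be taken to be uniform, with
\[
1+(r+s)(1+Mr)\le M(r+s+1)^2\le n
\]
states. Write $f_0$ and $f$ for the two belief functions.

At $B$ we have $(a,b)=(s,1)$, so $f(B)=s/(s+1)$. Now let $R\ne B$. If $\tau(R)\ge1$, then $f(R)\le a(R)/b(R)<1/M$. If $\tau(R)=0$, then $R\not\subseteq B$, so $f(R)=0$. By the choice of $M_0$, only $B$ has regret at most $\rho$.

The definitions give $ab_0-a_0b=a-a_0=sh$. Since $a+b\ge a_0+b_0$, it follows that
\begin{equation}\label{eq:close}
0\le f-f_0\le\frac{sh}{(a_0+b_0)^2}.
\end{equation}
Let $f_*=f_0+\eps$, which does not depend on $B$. Answer a query $R$ with $f_*(R)$ if $f(R)-f_0(R)\le2\eps$, and with $f(R)$ otherwise. Every answer is within $\eps$ of the truth.

Suppose the answer at $R$ differs from $f_*(R)$. Then \eqref{eq:close} forces $R\subseteq B$ and $(a_0+b_0)^2<sn^2/\lambda$. Using \eqref{eq:fill}, we obtain
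\[
M\tau^2\le a_0+b_0<n\sqrt{s/\lambda}\le\theta^2Mr^2 .
\]
Hence $\tau(R)<\theta r$. As $R\subseteq B$, this means $|R|=r-\tau(R)>(1-\theta)r$. The report $B$ is itself a subset of $B$ with more than $(1-\theta)r$ facts. Any fixed $R$ is contained in $B$ with probability at most $2^{-|R|}$, so Lemma~\ref{lem:hide} applies with $p=2^{-(1-\theta)r}$. Since $r=\Omega(\min\{N,\sqrt n\})$, part (ii) follows.
\end{proof}

\begin{corollary}
Fix $\lambda>0$ and $\rho\in(0,1)$, and let $N^2\le n\le N^{O(1)}$. Then
\[
\Qu\Big(\rho,\frac{\lambda}{2n^2}\Big)=
\begin{cases}
N^{\Theta(\log N)} & \text{if }\rho\ge1-1/\lceil\lambda\rceil,\\
2^{\Theta(N)} & \text{if }\rho<1-1/\lceil\lambda\rceil .
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case, the upper bound is Theorem~\ref{thm:steps}(i). The lower bound is Theorem~\ref{thm:exact}, since exact answers are admissible. In the second case, the lower bound is Theorem~\ref{thm:steps}(ii). For the upper bound, query all $2^N$ reports and choose the one with the highest answer. Its regret is at most $\lambda/n^2$, which is below $\rho$ for large $N$.
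\end{proof}

\section{Discussion}

\citet{wojtowicz2024} explains the cost of persuasion by the gap between checking a message and discovering one. Our results show how large that gap can be when checking is the sender's only access to the receiver. With exact feedback, it is superpolynomial even for a polynomial number of equally likely states. It cannot be raised to an exponential without exponentially many states. For smaller state spaces and exact feedback, any exponential cost must come from processing the answers, because collecting them is cheaper.

The difficulty in Theorem~\ref{thm:exact} comes from not knowing which states the receiver considers possible. If the sender knows $\Omega$, $E$, and the facts, and lacks only the prior, then $n-1$ exact queries suffice. Each answer imposes a linear equation $(1-f(R))a(R)=f(R)b(R)$ on the vector of state weights. Whenever $(a(R),b(R))$ ranges over a plane on the current solution space, he queries $R$ and lowers the dimension of that space by one. The true prior is never excluded, so this happens at most $n-1$ times. Once no such report remains, every belief is determined.

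The kind of measurement error also matters. Suppose each query to a uniform receiver returns an independent coin flip with mean $f(R)$. By Hoeffding's inequality, $O(n^4\log q)$ repetitions of each of $q$ queries bring all errors below $1/(2n^2)$ with probability at least $2/3$. Theorem~\ref{thm:steps}(i) with $\lambda=1$ then yields an optimal report, with the same leading exponent as in Theorem~\ref{thm:exact}. A persistent bias cannot be averaged away, and one slightly above $1/(2n^2)$ can cost nearly half of the probability scale.

Uniformity cannot simply be dropped from Theorem~\ref{thm:steps}(i). The receiver in part (ii) has at most $(r+1)^2+1$ terms, whatever the values of $s$ and $M$. Take $r=\lfloor N/2\rfloor$ and make $s$ and $M$ large. Then $f(B)$ is close to $1$, while $0\le f-f_0<1/M$ everywhere else. For $N\ge4$, $n\ge N^2$, and any $\eps>0$ and $\rho<1$, Lemma~\ref{lem:hide} therefore gives $Q(\rho,\eps)\ge\frac23\,2^{\lfloor N/2\rfloor}-1$.

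All of these are worst-case statements about a receiver who takes reports at face value, and the hard instances depend on exact relations among her probabilities. It remains open how the number of tests behaves for typical priors, and whether the $\sqrt n$ in Theorem~\ref{thm:steps}(ii) can be improved when $n$ is smaller than $N^2$.

\end{document}
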